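# Finite Representations and Approximations of Semidefinite Aggregation Closures for the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combining the $m$ quadratic edge equations of the stable set problem into $\kappa$ equations and applying the Shor relaxation gives a convex set containing the theta body. Zhou, Gupte and Yıldırım showed that these sets intersect in the theta body and that finitely many suffice for perfect graphs. They asked what happens for imperfect graphs. We prove that, for $\kappa\le4$, finitely many suffice if and only if the graph is perfect. The bound $4$ is best possible: for an odd hole or odd antihole, finitely many suffice exactly when $\kappa\ge m$. We also count the aggregations needed to approximate the theta body within a factor $1+\epsilon$. For the odd hole on $\ell\ge\kappa$ vertices, this number is $\Theta(\epsilon^{-(\ell-\kappa)/2})$ as $\epsilon\to0$. The lower bound holds for every graph with an induced odd hole or antihole on $\ell$ vertices. For fixed $\epsilon>0$, the worst case over $n$-vertex graphs is $2^{\Theta(n)}$, even for perfect graphs and with $\kappa$ as large as a sufficiently small constant times $n^2$.

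*Keywords.* Theta body, aggregation closure, finite representation, perfect graphs, Shor relaxation

## 1 Introduction

Constraint aggregation replaces a system of constraints by a few linear combinations of them. Convexifying each aggregated system and intersecting over all weights gives an *aggregation closure*. Only finitely many weights can be used in a computation, so it matters how many of them the closure needs. This question has been studied for packing and covering integer programs [15] and for systems of quadratic inequalities [9, 6].

For the stable set problem, the constraints to be aggregated are the edge equations $x_ix_j=0$. Their Shor relaxation is the theta body $\mathsf{TH}(G)$ [12], and aggregation has been tested as a way of reducing the size of this semidefinite program (SDP) [11]. Zhou, Gupte and Yıldırım [17] studied the resulting closures. They proved that the closure over aggregations with $\kappa$ rows equals $\mathsf{TH}(G)$ for every $\kappa\ge1$ [17, Theorem 4.4]. For a perfect graph, one aggregation per maximal clique is enough [17, Theorem 5.4]. Related descriptions that range over a continuum of weights are known for general Shor relaxations [10] and for the theta function [2].

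Whether an imperfect graph can have a finite representation by one-row aggregations was left open [17, Section 7]. The theta body of such a graph is not a polytope, but this does not decide the question, because the aggregated relaxations are themselves curved. Indeed, a single aggregation of full column rank gives $\mathsf{TH}(G)$. This paper answers the question and proves quantitative versions of the closure theorem.

### 1.1 Our Contributions

Let $N_\kappa(G,\epsilon)$ be the least number of $\kappa$-row aggregated relaxations whose intersection lies in $(1+\epsilon)\mathsf{TH}(G)$. We prove three main theorems about this number.

Theorem 3.2 turns the sufficient condition of [17] into a characterization: for $\kappa\le4$, the number $N_\kappa(G,0)$ is finite if and only if $G$ is perfect. More strongly, for each induced odd hole or antihole, every finite representation contains a matrix whose columns on the edges of that subgraph are linearly independent.

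Theorem 3.3 bounds the growth of $N_\kappa(G,\epsilon)$ as $\epsilon\to0$. Its bounds match for odd holes with any number of rows, and for odd antiholes with one row. For fixed odd $\ell\ge5$,

$$N_\kappa(C_\ell,\epsilon)=\Theta\big(\epsilon^{-(\ell-\kappa)/2}\big)\quad(1\le\kappa\le\ell),\qquad N_1(\overline{C_\ell},\epsilon)=\Theta\big(\epsilon^{-(\ell-1)/2}\big).$$

Theorem 5.4 concerns a fixed $\epsilon>0$ and growing graphs. It shows that $2^{O(n)}$ one-row aggregations always suffice. It also shows that some perfect graphs need $2^{\Omega(n)}$ aggregations even when each has $c(\epsilon)n^2$ rows, where $c(\epsilon)>0$.

Theorem 3.2 answers question (ii) of [17, Section 7]. Questions (i), (iii) and (iv) have shorter answers, given in Sections 5.1 and 5.2.

Section 2 recalls the relaxations and their duals. Section 3 states the first two theorems and proves the upper bounds in Theorem 3.3. Section 4 proves the lower bounds for imperfect graphs, with two computations deferred to Appendix A. Section 5 treats cliques and perfect graphs, and Section 6 lists open questions.

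### 1.2 Notation

We mostly follow [17]. Graphs $G=(\mathsf V,\mathsf E)$ are simple and connected, with $\mathsf V=\{1,\dots,n\}$ and $m=|\mathsf E|\ge1$. We write $\mathsf E[\mathsf S]$ for the edges inside $\mathsf S\subseteq\mathsf V$, $\chi^{\mathsf S}$ for an incidence vector, $e$ for the all-ones vector and $e_i$ for a unit vector. Symmetric matrices in $\mathbb S^{n+1}$ are indexed by $0,1,\dots,n$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\operatorname{row}(B)$ is the row space of $B$. In estimates as $\epsilon\to0$, implied constants may depend on the graph.

## 2 Background & Preliminaries

An *odd hole* is a cycle $C_\ell$ with $\ell\ge5$ odd, and an *odd antihole* is the complement $\overline{C_\ell}$ of one. A graph is perfect if and only if it has neither as an induced subgraph [8].

### 2.1 Aggregated relaxations

For $M\in\mathbb S^{n+1}$, let $b(M):=(M_{ij})_{(i,j)\in\mathsf E}\in\mathbb R^m$. A *lift* of $x\in\mathbb R^n$ is a matrix $Y\succeq\mathbf0$ in $\mathbb S^{n+1}$ with $Y_{00}=1$ and $Y_{0i}=Y_{ii}=x_i$ for $i\in\mathsf V$. It is a *$G$-lift* if also $b(Y)=\mathbf0$. The theta body and the relaxation associated with $B\in\mathbb R^{\kappa\times m}$ are

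$$\mathsf{TH}(G):=\{x: x\text{ has a $G$-lift}\},\qquad \mathsf R(G,B):=\{x:x\text{ has a lift }Y\text{ with }B\,b(Y)=\mathbf0\}.$$

These are compact convex sets with $\mathsf{TH}(G)=\mathsf R(G,I)\subseteq\mathsf R(G,B)\subseteq[0,1]^n$. The closure $\mathsf R_\kappa(G)$ is the intersection of $\mathsf R(G,B)$ over all $B\in\mathbb R^{\kappa\times m}$. A closure *admits a finite representation* if it equals the intersection of finitely many of the sets defining it.

Let $\mathsf W:=\{w\in\mathbb R^n_+:w^\top x\le1\text{ for all }x\in\mathsf{TH}(G)\}$, a convex body in $[0,1]^n$. We use the following facts from [12, §9.3]. First,

$$\mathsf{TH}(G)=\{x\in\mathbb R^n_+:w^\top x\le1\text{ for all }w\in\mathsf W\}.\tag{1}$$

Second, the inequality $\sum_{i\in\mathsf C}x_i\le1$ is valid for $\mathsf{TH}(G)$ for every clique $\mathsf C$. If $G$ is perfect, nonnegativity and the inequalities of the maximal cliques describe $\mathsf{TH}(G)$.

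### 2.2 Certificates

Let $\mathcal M(G)$ be the space of matrices $M\in\mathbb S^{n+1}$ with $M_{ij}=0$ for all distinct nonadjacent $i,j\in\mathsf V$. Define $w(M)\in\mathbb R^n$ by $w(M)_i:=-2M_{0i}-M_{ii}$. A *certificate* for $G$ is a positive semidefinite $M\in\mathcal M(G)$ with $M_{00}=1$. For a lift $Y$ of $x$ and a certificate $M$,

$$0\le\langle Y,M\rangle=1-w(M)^\top x+2\,b(M)^\top b(Y).\tag{2}$$

The next lemma restates the duality results of [17] in the form we need.

**Lemma 2.1.**

i) *A point $x\ge\mathbf0$ lies in $\mathsf R(G,B)$ if and only if $w(M)^\top x\le1$ for every certificate $M$ with $b(M)\in\operatorname{row}(B)$.*

ii) *For each $w\in\mathsf W$ there is $b\in\mathbb R^m$ such that $w^\top x\le1$ is valid for $\mathsf R(G,B)$ whenever $b\in\operatorname{row}(B)$.*

*Proof.* Necessity in (i) follows from (2). By strong duality [17, Lemma 4.2], for every $w\in\mathbb R^n$ there is a positive semidefinite $M\in\mathcal M(G)$ with

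$$w(M)=w,\qquad b(M)\in\operatorname{row}(B),\qquad M_{00}=\max\{w^\top x:x\in\mathsf R(G,B)\}.$$

If $x\ge\mathbf0$ is not in $\mathsf R(G,B)$, choose a separating $w$, so that $w^\top x>M_{00}$. If $M_{00}=0$, then row $0$ of $M$ vanishes and $w\le\mathbf0$, which is impossible. Hence $M/M_{00}$ is a certificate whose inequality $x$ violates.

For (ii), apply the same duality with $B=I$, increase $M_{00}\le1$ to $1$, and take $b=b(M)$. $\square$

## 3 Size of SDP Aggregation Closures

**Definition 1.** For $\epsilon\ge0$, let $N_\kappa(G,\epsilon)$ be the least $t$ for which there are $B^1,\dots,B^t\in\mathbb R^{\kappa\times m}$ with

$$\bigcap_{j=1}^t\mathsf R(G,B^j)\subseteq(1+\epsilon)\,\mathsf{TH}(G).\tag{3}$$

If there is no such $t$, set $N_\kappa(G,\epsilon)=\infty$.

Since $\mathsf R_\kappa(G)=\mathsf{TH}(G)$, this closure admits a finite representation exactly when $N_\kappa(G,0)<\infty$. Padding with zero rows shows that $N_\kappa(G,\epsilon)$ is nonincreasing in $\kappa$.

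### 3.1 Basic Properties and Main Results

We call $G$ a *clique sum* of its induced subgraphs $G_1$ and $G_2$ if $G=G_1\cup G_2$ and their common vertices form a clique.

**Lemma 3.1.**

i) *Let $H$ be an induced subgraph of $G$, and let $B_H$ consist of the columns of $B$ indexed by edges of $H$. If $B^1,\dots,B^t$ satisfy (3) for $G$, then $B^1_H,\dots,B^t_H$ satisfy (3) for $H$.*

ii) *If $G$ is a clique sum of $G_1$ and $G_2$, then $N_\kappa(G,\epsilon)\le N_\kappa(G_1,\epsilon)+N_\kappa(G_2,\epsilon)$.*

*Proof.* (i) If $x\in\mathsf R(H,B_H)$, then padding $x$ and its lift with zeros gives a point of $\mathsf R(G,B)$. Also, every $G$-lift restricts to an $H$-lift. These two facts give the claim.

(ii) Take optimal families for $G_1$ and $G_2$ and pad their matrices with zero columns. Let $x$ lie in all the resulting relaxations. Then the restrictions of $x/(1+\epsilon)$ have a $G_1$-lift and a $G_2$-lift. These agree on the principal submatrix indexed by $0$ and the common clique. After an isometry, their Gram vectors therefore agree on these indices. The Gram matrix of all the vectors is a $G$-lift of $x/(1+\epsilon)$. $\square$

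Our first main result concerns exact representations.

**Theorem 3.2.**

i) *For $1\le\kappa\le4$, the closure $\mathsf R_\kappa(G)$ admits a finite representation if and only if $G$ is perfect.*

ii) *Let $H$ be an induced odd hole or odd antihole of $G$. If $\mathsf{TH}(G)=\bigcap_{j=1}^t\mathsf R(G,B^j)$ for finitely many matrices with any number of rows, then some $B^j_H$ has full column rank.*

In particular, $\mathsf R_\kappa(C_\ell)$, for odd $\ell\ge5$, admits a finite representation exactly when $\kappa\ge\ell$. For $\mathsf R_\kappa(\overline{C_\ell})$ the condition is $\kappa\ge\ell(\ell-3)/2$. The graph $C_5$ shows that (i) fails for every $\kappa\ge5$.

The second main result concerns approximations.

**Theorem 3.3.** *Fix $G$ and $1\le\kappa\le m$, and let $\epsilon\to0$.*

i) *We have $N_\kappa(G,\epsilon)=O\big(\epsilon^{-\min\{n-1,\,m-\kappa\}/2}\big)$.*

ii) *If $G$ has an induced odd hole or odd antihole on $\ell\ge\kappa$ vertices, then $N_\kappa(G,\epsilon)=\Omega\big(\epsilon^{-(\ell-\kappa)/2}\big)$.*

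*The two bounds match if $G$ is an odd hole, and also if $G$ is an odd antihole and $\kappa=1$.*

We prove Theorem 3.3(i) next, and the remaining statements in Section 4.3.

### 3.2 Upper Bounds

We use two known results.

* *Polytope approximation* (Bronshtein and Ivanov [7]). A fixed convex body in $\mathbb R^n$ is within Hausdorff distance $\epsilon$ of a polytope with $O(\epsilon^{-(n-1)/2})$ vertices.

* *The Yomdin–Gromov lemma in cellular form* (Binyamini and Novikov [5]). A bounded semialgebraic set $\mathsf T\subseteq\mathbb R^d$ is the union of the images of finitely many $C^2$ maps $f:(0,1)^d\to\mathsf T$ with bounded first and second derivatives, such that each $f_i$ depends only on the first $i$ variables.

The second statement is given in [5] for subsets of the unit cube, and some of the maps there omit variables. We rescale the coordinates and regard such maps as constant in the omitted variables.

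***Proof of Theorem 3.3(i).*** By (1), and after rescaling $\epsilon$, it suffices to find a family on whose intersection $w^\top x\le1+O(\epsilon)$ holds uniformly for $w\in\mathsf W$.

For the exponent $(n-1)/2$, approximate $\mathsf W$ by a polytope and move each vertex to its nearest point in $\mathsf W$. Every $w\in\mathsf W$ is within $2\epsilon$ of the convex hull of the resulting points. Lemma 2.1(ii) supplies a one-row aggregation for each of them. Since the relaxations lie in $[0,1]^n$, this family has the required property.

For the other exponent, put $k=m-\kappa$. If $k=0$, take $B=I$. Otherwise, for $h\in\{1,\dots,k+1\}$ and $\beta\in[-1,1]^k$, define $B(h,\beta)\in\mathbb R^{\kappa\times m}$ as follows. Its first row is $\beta$ with a $1$ inserted in position $h$, followed by $\kappa-1$ zeros. Its other rows are $e_{k+2}^\top,\dots,e_m^\top$.

Every $b\in\mathbb R^m$ lies in some $\operatorname{row}(B(h,\beta))$. Indeed, divide its first $k+1$ entries by one of largest absolute value, or choose $h$ and $\beta$ freely if they all vanish. By Lemma 2.1(ii), every $w\in\mathsf W$ thus occurs in one of the sets

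$$\mathsf T_h:=\{(\beta,w)\in[-1,1]^k\times\mathsf W: w^\top x\le1\text{ for all }x\in\mathsf R(G,B(h,\beta))\}.$$

These sets are bounded, and semialgebraic by the Tarski–Seidenberg theorem. Each is therefore covered by finitely many maps of the form

$$(s,s')\mapsto\big(\beta(s),w(s,s')\big),\qquad s\in(0,1)^k,\quad s'\in(0,1)^n,$$

with bounded first and second derivatives. Note that $\beta$ does not depend on $s'$.

Divide $[\epsilon,1-\epsilon]^k$ into $O(\epsilon^{-k/2})$ equal cubes of side at most $\sqrt\epsilon$. Select $B(h,\beta(s))$ for every $h$, every map for $\mathsf T_h$, and every vertex $s$ of this grid.

Let $x$ lie in all the selected relaxations, and fix a map and $s'$. The function $F(s):=w(s,s')^\top x$ is at most $1$ at the grid vertices. Its first and second derivatives are bounded independently of $x$ and $s'$. Write $s\in[\epsilon,1-\epsilon]^k$ as a convex combination $\sum_l\lambda_ls^l$ of the vertices of its cube. The linear terms of the Taylor expansions at $s$ cancel, so

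$$F(s)=\sum_l\lambda_lF(s^l)+O(\epsilon)\le1+O(\epsilon).$$

Since $F$ is Lipschitz, this bound extends to all of $(0,1)^k$. Hence $w^\top x\le1+O(\epsilon)$ for all $w\in\mathsf W$. $\square$

## 4 Odd Holes and Antiholes

Throughout this section, $\ell\ge5$ is odd and $H$ is $C_\ell$ or $\overline{C_\ell}$. Since $\overline{C_5}\cong C_5$, we assume $\ell\ge7$ in the antihole case. Vertex indices $1,\dots,\ell$ are read cyclically, and the index $0$ stays separate.

We construct a family of boundary points of $\mathsf{TH}(H)$ with $\ell-1$ parameters. Near the symmetric member, an aggregation can be nearly tight at one of these points only if its row space nearly contains a specific vector. The lower bounds follow because few subspaces cannot cover these vectors.

### 4.1 A Family of Boundary Points

The construction deforms Lovász's umbrella [13], using angles as in the completion problem for cycles [1]. Let

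$$\mathsf A:=\Big\{\theta\in(0,\pi/2)^\ell:\sum_i\theta_i=\pi\Big\},\qquad\theta^*:=\frac\pi\ell\,e.$$

We regard $\mathsf A$ as an open convex subset of an affine space of dimension $\ell-1$.

Since $\ell$ is odd, taking logarithms shows that the equations

$$r_ir_{i+1}=\cos\theta_i,\qquad i=1,\dots,\ell,\tag{4}$$

have a unique positive solution $r$, which is analytic in $\theta\in\mathsf A$. Let $f_1=(1,0)$, and obtain $f_{i+1}\in\mathbb R^2$ by rotating $f_i$ through the angle $\pi-\theta_i$. The total rotation is $(\ell-1)\pi$, so $f_{\ell+1}=f_1$. Put

$$a_i:=(r_i,f_i)\in\mathbb R^3,\qquad s_i:=\frac{r_i}{1+r_i^2},\qquad v_0:=(1,0,0),\qquad v_i:=s_ia_i.$$

Then $a_i^\top a_{i+1}=0$ by (4), and $v_0^\top v_i=\|v_i\|^2=r_i^2/(1+r_i^2)$. Thus $P:=U^\top U$, where $U:=[v_0\ \cdots\ v_\ell]$, is a $C_\ell$-lift.

To construct a complementary certificate, consider the quadratic form

$$\Psi(y):=\sum_{i=1}^\ell\frac{(y_i^2+y_{i+1}^2)\cos\theta_i+2y_iy_{i+1}}{\sin\theta_i},\qquad y\in\mathbb R^\ell.$$

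This form is positive semidefinite. To see this, divide $[0,\pi]$ into consecutive intervals of lengths $\theta_1,\dots,\theta_\ell$. On the $i$th interval, let $g$ solve $g''=-g$ with end values $(-1)^iy_i$ and $(-1)^{i+1}y_{i+1}$. Integration by parts on each interval gives $\Psi(y)=\int_0^\pi(g'^2-g^2)$. As $g(\pi)=-g(0)$, the rule $g(\tau+\pi)=-g(\tau)$ extends $g$ to a continuous, piecewise smooth, $2\pi$-periodic function of mean zero. Wirtinger's inequality now gives $\Psi(y)\ge0$.

Clearly $\Psi(r)>0$. Define $Q\in\mathbb S^{\ell+1}$ by

$$z^\top Qz:=\frac{\Psi(y)}{\Psi(r)},\qquad\text{where } y_i=\frac{z_i}{s_i}-r_iz_0.$$

Then $Q$ is a certificate for $C_\ell$, and

$$Q_{i,i+1}=\frac1{\Psi(r)\,s_is_{i+1}\sin\theta_i}>0.\tag{5}$$

Taking $z$ to be the first row of $U$ gives $y=\mathbf0$. The other two rows give the coordinates of the $f_i$, and the two values of $\Psi$ sum to zero because $f_i^\top f_{i+1}=-\cos\theta_i$. Hence $\langle P,Q\rangle=0$, and so $PQ=\mathbf0$. In particular, $0=(PQ)_{ii}=P_{ii}(Q_{0i}+Q_{ii})$ gives $Q_{0i}=-Q_{ii}$ for $i\ge1$.

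Let $J:=\operatorname{Diag}(-1,1,\dots,1)$. It follows that $JQJ$ is a $\overline{C_\ell}$-lift and $JPJ$ is a certificate for $\overline{C_\ell}$. Define

$$\big(Y(\theta),M(\theta)\big):=\begin{cases}(P,\,Q),&H=C_\ell,\\(JQJ,\,JPJ),&H=\overline{C_\ell}.\end{cases}$$

Let $x(\theta)$ be the point lifted by $Y(\theta)$, and put $b(\theta):=b(M(\theta))$. All these maps are analytic on $\mathsf A$. In both cases, using (2),

$$Y(\theta)M(\theta)=\mathbf0,\qquad w(M(\theta))^\top x(\theta)=1.\tag{6}$$

**Proposition 4.1.** *Let $m_H$ be the number of edges of $H$.*

i) *Every $M\in\mathcal M(H)$ with $Y(\theta^*)M=\mathbf0$ is a multiple of $M(\theta^*)$.*

ii) *The map $(\lambda,\theta)\mapsto\lambda b(\theta)$ on $\mathbb R\times\mathsf A$ has injective differential at $(1,\theta^*)$.*

iii) *The vectors $b(\theta)$, $\theta\in\mathsf A$, span $\mathbb R^{m_H}$.*

The matrices at $\theta^*$, and the passage to the complement by a sign change, appear in work of Bharti et al. [4, 3] on quantum self-testing. They prove uniqueness of the optimal lift for unit weights, and part (i) is a variant of their nondegeneracy statements. Parts (ii) and (iii) describe how the certificate moves with the boundary point. We prove (i) and (ii) in Appendix A.

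***Proof of Proposition 4.1(iii).*** For a hole, $m_H=\ell$ and the claim follows from (ii). Let $H=\overline{C_\ell}$, and suppose that $\gamma^\top b(\theta)=0$ for all $\theta\in\mathsf A$. We show that $\gamma=\mathbf0$.

A *configuration* consists of nonzero vectors $c,a_1,\dots,a_\ell\in\mathbb R^3$ with $a_k^\top a_{k+1}=0$ for all $k$. For a configuration, put

$$F(c,a):=\sum_{(i,j)}\gamma_{ij}\frac{(c^\top a_i)(c^\top a_j)(a_i^\top a_j)}{\|a_i\|^2\|a_j\|^2},$$

where the sum is over the edges of $H$. This function is invariant under rotations and under nonzero rescaling of each $a_i$, and it is homogeneous in $c$. Also, $F(v_0,a(\theta))=\gamma^\top b(\theta)=0$.

*Step 1: $F$ vanishes on all configurations near $(v_0,a(\theta^*))$.* Rotate and rescale such a configuration so that $c=v_0$ and $a_i=(r_i,f_i)$, with $r_i>0$, $\|f_i\|=1$ and $f_1=(1,0)$. The angle from $f_i$ to $f_{i+1}$ is $\pi-\theta_i$ for some $\theta_i$ near $\pi/\ell$. These angles sum to a multiple of $2\pi$, which forces $\sum_i\theta_i=\pi$. Orthogonality gives (4), so the configuration is $(v_0,a(\theta))$.

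*Step 2: $F$ vanishes whenever $a_{k-1}$ and $a_{k+1}$ are linearly independent for some $k$.* We choose the vectors one at a time, as in [14]. Shift the indices so that $k=\ell$. For $g_1,\dots,g_{\ell-1}\in\mathbb R^3$, set

$$a_1=g_1,\qquad a_i=a_{i-1}\times g_i\quad(2\le i\le\ell-1),\qquad a_\ell=a_{\ell-1}\times a_1.$$

Consecutive vectors are orthogonal. Up to rescaling $a_\ell$, every configuration with $a_{\ell-1}$ and $a_1$ independent arises in this way, by taking $g_i=(a_i\times a_{i-1})/\|a_{i-1}\|^2$ for $i\ge2$. This includes $a(\theta^*)$, no two of whose vectors are parallel. Thus $F$ becomes a rational function of $(c,g)$ that vanishes on a nonempty open set by Step 1. It therefore vanishes wherever its denominators are nonzero.

*Step 3: evaluation at a coloring.* Fix an edge $(i,j)$ of $H$, so that $i$ and $j$ are not adjacent in $C_\ell$. Give them color $1$, and properly color the two remaining paths of $C_\ell$ with colors $2$ and $3$. Take $c=e_1$, and let $a_k$ be the unit vector indexed by the color of $k$. Some vertex of $C_\ell$ has neighbors of different colors, since otherwise oddness of $\ell$ would make the coloring constant. Step 2 gives $0=F(c,a)=\gamma_{ij}$. $\square$

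### 4.2 Nearly Tight Aggregations

**Lemma 4.2.** *There are a compact neighborhood $\mathsf A_0\subset\mathsf A$ of $\theta^*$ and a constant $K$, depending only on $H$, with the following property. If $\epsilon\ge0$ and $B^1,\dots,B^t$ satisfy (3) for $H$, then*

$$\min_{1\le j\le t}\operatorname{dist}\big(b(\theta),\operatorname{row}(B^j)\big)\le K\sqrt\epsilon,\qquad\theta\in\mathsf A_0.$$

*Proof.* By Proposition 4.1(i) and compactness of the unit sphere of $\mathcal M(H)$, there are $\sigma>0$ and a compact neighborhood $\mathsf A_0$ such that

$$\|Y(\theta)D\|\ge\sigma\|D\|\quad\text{whenever }\theta\in\mathsf A_0,\ D\in\mathcal M(H),\ \langle D,M(\theta)\rangle=0.\tag{7}$$

Fix $\theta\in\mathsf A_0$ and $\delta>\epsilon$, and write $Y=Y(\theta)$. By (6), the point $(1+\delta)x(\theta)$ is not in $(1+\epsilon)\mathsf{TH}(H)$, so it lies outside some $\mathsf R(H,B^j)$. Lemma 2.1(i) and (2) give a certificate $M$ with $b(M)\in\operatorname{row}(B^j)$ and $\langle Y,M\rangle\le\delta$.

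Put $\hat M=M/\|M\|$. We have $\|M\|\ge1$, $\hat M^2\preceq\hat M$ and $Y^2\preceq(\ell+1)Y$. Hence

$$\|Y\hat M\|^2=\langle Y^2,\hat M^2\rangle\le(\ell+1)\langle Y,\hat M\rangle\le(\ell+1)\delta.$$

Write $\hat M=\lambda M(\theta)+D$ with $\langle D,M(\theta)\rangle=0$. By (6) and (7), $\|D\|\le\eta:=\sqrt{(\ell+1)\delta}/\sigma$. If $\eta\le1/2$, then $|\lambda|\,\|M(\theta)\|\ge1/2$, and

$$\operatorname{dist}\big(b(\theta),\operatorname{row}(B^j)\big)\le\frac{\|b(D)\|}{|\lambda|}\le2\eta\,\|M(\theta)\|.$$

If $\eta>1/2$, the same bound on the distance follows from $\|b(\theta)\|\le\|M(\theta)\|$. Finally, $M(\theta)$ is bounded on $\mathsf A_0$, and we let $\delta$ decrease to $\epsilon$. $\square$

### 4.3 Lower Bounds

***Proof of Theorem 3.2.*** We start with (ii). By Lemma 3.1(i) and Lemma 4.2 with $\epsilon=0$, each $b(\theta)$ with $\theta\in\mathsf A_0$ lies in some $\operatorname{row}(B^j_H)$. Suppose that every $B^j_H$ has a nonzero kernel vector $\gamma^j$. Then the product of the analytic functions $(\gamma^j)^\top b(\theta)$ vanishes on $\mathsf A_0$. Since $\mathsf A$ is connected, one factor vanishes on all of $\mathsf A$. This contradicts Proposition 4.1(iii).

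For (i), perfect graphs have finite representations by [17, Theorem 5.4]. An imperfect graph has an induced odd hole or antihole, which has at least five edges. By (ii), a finite representation then needs $\kappa\ge5$. $\square$

***Proof of Theorem 3.3(ii).*** By Lemma 3.1(i), we may assume that $G=H$. By Proposition 4.1(ii), there is a coordinate projection $\Pi:\mathbb R^{m_H}\to\mathbb R^\ell$ for which $(\lambda,\theta)\mapsto\lambda\Pi b(\theta)$ has invertible differential at $(1,\theta^*)$. The image of $[1/2,2]\times\mathsf A_0$ under this map therefore contains a fixed ball in $\mathbb R^\ell$.

Let $B^1,\dots,B^t\in\mathbb R^{\kappa\times m_H}$ satisfy (3). By Lemma 4.2, every point of the ball is within $2K\sqrt\epsilon$ of one of the subspaces $\Pi\operatorname{row}(B^j)$. Each of these has dimension at most $\kappa$, so its neighborhood meets the ball in volume $O(\epsilon^{(\ell-\kappa)/2})$, uniformly in the subspace. Hence $t=\Omega(\epsilon^{-(\ell-\kappa)/2})$. $\square$

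The bound $O(\epsilon^{-(n-1)/2})$ in Section 3.2 uses only one linear inequality from each relaxation, besides $\mathbf0\le x\le e$. For odd holes and antiholes, one-row SDP relaxations thus converge at the same rate as linear inequalities.

The exact rate extends to clique sums.

**Corollary 4.3.** *Let $G$ be an imperfect graph built from perfect graphs and odd holes by repeated clique sums, such as an imperfect outerplanar graph. If its longest induced odd hole has $\ell\ge\kappa$ vertices, then $N_\kappa(G,\epsilon)=\Theta(\epsilon^{-(\ell-\kappa)/2})$.*

*Proof.* The lower bound is Theorem 3.3(ii). For the upper bound, apply Lemma 3.1(ii). Perfect pieces and holes on at most $\kappa$ vertices contribute $O(1)$. Theorem 3.3(i) bounds the remaining holes. $\square$

## 5 Cliques and Perfect Graphs

### 5.1 Validity of Clique Inequalities

Aggregating the edges of a clique with equal weights yields its clique inequality [17, Lemma 5.2]. For a maximal clique, a finite family has no other way to obtain it.

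**Proposition 5.1.** *Let $\mathsf C$ be a maximal clique of $G$. Its clique inequality is valid for a finite intersection $\bigcap_{j=1}^t\mathsf R(G,B^j)$ if and only if $\chi^{\mathsf E[\mathsf C]}\in\operatorname{row}(B^j)$ for some $j$.*

*Proof.* Let $z=(1,-\chi^{\mathsf C})$. The certificate $zz^\top$ has $w(zz^\top)=\chi^{\mathsf C}$ and $b(zz^\top)=\chi^{\mathsf E[\mathsf C]}$, which proves sufficiency.

For necessity, let $Y$ be the average of $(1,\chi^{\mathsf S})(1,\chi^{\mathsf S})^\top$ over all stable sets $\mathsf S$ meeting $\mathsf C$. It is a $G$-lift of a point $x$ with $\sum_{i\in\mathsf C}x_i=1$. For some fixed $j$, we have $(1+1/k)x\notin\mathsf R(G,B^j)$ for infinitely many positive integers $k$. Lemma 2.1(i) gives certificates $M^k$ with $b(M^k)\in\operatorname{row}(B^j)$ and $\langle Y,M^k\rangle\le1/k$.

A limit point $M$ of $M^k/\|M^k\|$ is nonzero and positive semidefinite, with $b(M)\in\operatorname{row}(B^j)$ and $\langle Y,M\rangle=0$. Thus $M$ annihilates every $(1,\chi^{\mathsf S})$ in the average. Taking $\mathsf S=\{i\}$ gives $Me_i=-Me_0$ for $i\in\mathsf C$. By maximality, each $l\notin\mathsf C$ has a nonneighbor $i\in\mathsf C$, and $\mathsf S=\{i,l\}$ gives $Me_l=\mathbf0$. By symmetry, $M=M_{00}zz^\top$ with $M_{00}\ne0$, which proves the claim. $\square$

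Let $\mathsf R_1^>(G)$ be the closure over one-row aggregations with positive weights. The next result answers questions (i) and (iii) of [17].

**Corollary 5.2.**

i) *If $G$ is connected and perfect, then $N_1(G,0)$ is the number of maximal cliques of $G$.*

ii) *For a connected graph $G$, the closure $\mathsf R_1^>(G)$ admits a finite representation if and only if $G$ is complete.*

*Proof.* The vectors $\chi^{\mathsf E[\mathsf C]}$ of the maximal cliques are nonzero and pairwise nonparallel, so (i) follows from Proposition 5.1.

All clique inequalities are valid for $\mathsf R_1^>(G)$ [17, Theorem 6.3]. If $G$ is connected and not complete, each $\chi^{\mathsf E[\mathsf C]}$ has a zero entry and is not a multiple of a positive vector. Proposition 5.1 then rules out a finite representation. If $G$ is complete, the single row $e^\top$ gives $\mathsf{TH}(G)$. $\square$

### 5.2 Exact and Positive Aggregations

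An aggregation is *exact* if its binary solutions are precisely the incidence vectors of stable sets. Positive aggregations are exact, yet $\mathsf R_1^>(G)$ can strictly contain $\mathsf{TH}(G)$ [17]. Either mixed signs or a second row removes this gap.

**Proposition 5.3.** *The closure over all exact one-row aggregations equals $\mathsf{TH}(G)$. So does the closure over all positive two-row aggregations.*

*Proof.* A row $b^\top$ is exact if $\sum_{(i,j)\in\mathsf E[\mathsf S]}b_{ij}\ne0$ for every nonstable set $\mathsf S$, so exact rows are dense. The lifts of a fixed $x$ form a compact set, so $\{b:x\in\mathsf R(G,b^\top)\}$ is closed. Hence a point in the closure over exact rows lies in $\mathsf R_1(G)=\mathsf{TH}(G)$.

For any $b$ and large $\tau$, the matrix $B$ with rows $e^\top$ and $(b+\tau e)^\top$ is positive and satisfies $\mathsf R(G,B)\subseteq\mathsf R(G,b^\top)$. This proves the second claim. $\square$

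We read question (iv) of [17] as asking how many nonnegative rows are needed for the closure to equal $\mathsf{TH}(G)$. By the closedness just used, nonnegative and positive rows give the same one-row closure. The answer is therefore one if $\mathsf R_1^>(G)=\mathsf{TH}(G)$, and two otherwise.

### 5.3 Constant-Factor Approximations

By Corollary 5.2, a finite one-row representation of a perfect graph may have to be exponentially large. This persists if we allow both a constant-factor error and quadratically many rows.

**Theorem 5.4.** *Let $\epsilon>0$.*

i) *For every $G$ and $\kappa\ge1$, we have $N_\kappa(G,\epsilon)\le(3+2/\epsilon)^n$.*

ii) *Let $p\ge12(1+\epsilon)$ be an integer, and let $G$ be the complete multipartite graph with $q$ parts of size $p$, so that $n=pq$. If $1\le\kappa\le n^2/(4p^4)$, then*

$$N_\kappa(G,\epsilon)\ge\tfrac14\exp\Big(\frac n{9p^3}\Big).$$

Complete multipartite graphs are perfect. If $p$ does not divide $n$, we add one smaller part and use Lemma 3.1(i). For fixed $\epsilon$, the worst case over $n$-vertex graphs, or over perfect ones, is thus $2^{\Theta(n)}$ whenever $\kappa\le c(\epsilon)n^2$.

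The proof uses Talagrand's convex distance inequality [16, §4.1]. For a subset $\mathcal A$ of a finite product probability space with $q$ factors, let

$$d(\omega,\mathcal A):=\max_{\beta\in\mathbb R^q_+,\ \|\beta\|\le1}\ \min_{\omega'\in\mathcal A}\ \sum_{h:\,\omega_h\ne\omega'_h}\beta_h.$$

The inequality states that $\Pr(\mathcal A)\Pr(d(\omega,\mathcal A)\ge\tau)\le\exp(-\tau^2/4)$ for $\tau\ge0$.

*Proof.* (i) The set $\mathsf W$ lies in the unit ball of the norm $w\mapsto\max\{|w|^\top x:x\in\mathsf{TH}(G)\}$. Let $\delta=\epsilon/(1+\epsilon)$, and take a maximal $\delta$-separated subset of $\mathsf W$ in this norm. By comparison of volumes, it has at most $(1+2/\delta)^n=(3+2/\epsilon)^n$ points. Choose one aggregation for each by Lemma 2.1(ii). For $x$ in the intersection, the number $\nu:=\max_{w\in\mathsf W}w^\top x$ satisfies $\nu\le1+\delta\nu$. Thus $\nu\le1+\epsilon$, and (1) gives (3).

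(ii) Suppose that $B^1,\dots,B^t\in\mathbb R^{\kappa\times m}$ satisfy (3). Let $\mathcal L_j\subseteq\mathbb S^n$ be the space of matrices supported on the edges whose edge entries form a vector in $\operatorname{row}(B^j)$. Its dimension is at most $\kappa$.

Call $u=(u_1,\dots,u_n)$, with $u_i\in\mathbb R^{n+1}$, *$j$-admissible* if the off-diagonal part of its Gram matrix lies in $\mathcal L_j$. Let $T_h$ be the sum of $\|u_i\|^2$ over the $h$th part, and put $T=\sum_hT_h$. Vectors in the same part are orthogonal, so

$$\Big\|\sum_{i\in\mathsf V}u_i\Big\|\le\sum_{h=1}^q\sqrt{T_h}\le\sqrt{qT}.\tag{8}$$

Choose a clique $\mathsf C$ by picking one vertex uniformly and independently from each part, and define

$$g_j(\mathsf C):=\max\Big\{\Big\|\sum_{i\in\mathsf C}u_i\Big\|:u\text{ is $j$-admissible},\ T\le1\Big\}.$$

*Step 1: one aggregation.* Put $\xi=\chi^{\mathsf C}-e/p$. Its blocks $\xi^1,\dots,\xi^q$ are independent, have mean zero and have covariance $\preceq I/p$. For $A\in\mathcal L_j$ with blocks $A^{hk}$, the terms of $\xi^\top A\xi=2\sum_{h<k}(\xi^h)^\top A^{hk}\xi^k$ are uncorrelated. Hence

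$$\mathbb E\big[(\xi^\top A\xi)^2\big]\le\frac4{p^2}\sum_{h<k}\|A^{hk}\|^2=\frac{2\|A\|^2}{p^2}.$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal L_j$. Summing over an orthonormal basis and using $\kappa\le q^2/(4p^2)$ gives $\mathbb E\|\Pi_j(\xi\xi^\top)\|^2\le q^2/(2p^4)$. By Markov's inequality, the event $\mathcal A_j:=\{\|\Pi_j(\xi\xi^\top)\|\le q/p^2\}$ has probability at least $1/2$.

Let $u$ be $j$-admissible with $T\le1$, and let $A$ be the off-diagonal part of its Gram matrix. Then $\|A\|\le T\le1$. On $\mathcal A_j$ we obtain

$$\Big\|\sum_i\xi_iu_i\Big\|^2=\sum_i\xi_i^2\|u_i\|^2+\xi^\top A\xi\le1+\frac q{p^2}.$$

Together with (8), this gives $g_j\le1+2\sqrt q/p$ on $\mathcal A_j$.

*Step 2: all aggregations.* Changing the vertex in part $h$ changes $\sum_{i\in\mathsf C}u_i$ by at most $\sqrt{T_h}$ in norm, again by orthogonality. Taking $\beta_h=\sqrt{T_h}$ yields

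$$g_j(\mathsf C)\le1+\frac{2\sqrt q}p+d(\mathsf C,\mathcal A_j).$$

By Talagrand's inequality, $d(\mathsf C,\mathcal A_j)\ge2\sqrt{\ln(4t)}$ has probability at most $1/(2t)$. Since $\ln(4t)>1$, a union bound gives a clique $\mathsf C$ with

$$g_j(\mathsf C)\le\gamma:=\frac{2\sqrt q}p+3\sqrt{\ln(4t)},\qquad j=1,\dots,t.$$

*Step 3: a point in every relaxation.* For this clique, set

$$x:=\frac{\chi^{\mathsf C}}{4\gamma\sqrt q}+\frac e{4q}.$$

A certificate $M$ with $b(M)\in\operatorname{row}(B^j)$ is the Gram matrix of vectors $-c,u_1,\dots,u_n$, where $\|c\|=1$ and $u$ is $j$-admissible. Here $w(M)_i=2c^\top u_i-\|u_i\|^2$, and $\|\sum_{i\in\mathsf C}u_i\|\le\gamma\sqrt T$ by homogeneity. Using (8), we get

$$w(M)^\top x\le\frac{2\gamma\sqrt T}{4\gamma\sqrt q}+\frac{2\sqrt{qT}-T}{4q}=\sqrt{\frac Tq}-\frac T{4q}\le1.$$

By Lemma 2.1(i), $x$ lies in every $\mathsf R(G,B^j)$, and hence in $(1+\epsilon)\mathsf{TH}(G)$. The clique inequality for $\mathsf C$ now gives $\sqrt q/(4\gamma)\le1+\epsilon\le p/12$. Thus $\gamma\ge3\sqrt q/p$, which means that $\ln(4t)\ge q/(9p^2)=n/(9p^3)$. $\square$

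## 6 Concluding Remarks and Future Directions

The closures $\mathsf R_\kappa(G)$ all coincide, but the number of aggregations they need depends strongly on $\kappa$ and $G$. With at most four rows, finiteness characterizes perfect graphs. For an odd hole, each additional row lowers the approximation exponent by exactly $1/2$, until it reaches zero. The following questions remain open, as does the algorithmic question (v) of [17].

i) Is there a combinatorial formula for the least $\kappa$ such that $\mathsf R_\kappa(G)$ admits a finite representation? Theorem 3.2 gives a lower bound for every imperfect graph.

ii) What is the exact growth rate of $N_\kappa(\overline{C_\ell},\epsilon)$ for odd $\ell\ge7$ and $2\le\kappa<\ell(\ell-3)/2$?

iii) Is there a graph for which one-row aggregations converge to the theta body at a faster rate than linear inequalities?

# A Computations at the Symmetric Point

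All quantities below are evaluated at $\theta^*$. Put $\alpha=\pi/\ell$ and $\phi=\pi-\alpha$. Then $r_i=\sqrt{\cos\alpha}$, and $f_i$ has angle $(i-1)\phi$. These $\ell$ angles are distinct modulo $2\pi$, because $(\ell-1)/2$ is coprime to $\ell$. The $a_i$ are therefore distinct points of a circle in a plane that misses the origin, so any three of them are linearly independent.

***Proof of Proposition 4.1(i).*** Since $M(\theta^*)$ is a nonzero solution, it suffices to show that the solution space has dimension at most one.

*Case 1: $H=C_\ell$.* The equation $PM=\mathbf0$ is equivalent to $UM=\mathbf0$. For $i\ge1$, column $i$ of the latter reads

$$M_{0i}v_0+M_{i-1,i}v_{i-1}+M_{ii}v_i+M_{i+1,i}v_{i+1}=\mathbf0,$$

where $i\pm1$ are the neighbors of $i$ on the cycle. The vectors $v_0,v_i,v_{i+1}$ are independent, because $f_i$ and $f_{i+1}$ are. So if $M_{i-1,i}=0$, then all of column $i$ vanishes. Starting from $M_{\ell,1}=0$, columns $1,\dots,\ell$ vanish in turn, and then column $0$ gives $M_{00}=0$. Hence the single entry $M_{\ell,1}$ determines $M$.

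*Case 2: $H=\overline{C_\ell}$.* By (5), a vector $z\in\ker Q$ is determined by $z_0,z_1,z_2$, using rows $2,\dots,\ell-1$ of $Q$ in turn. Thus $\ker Q$ is the three-dimensional row space of $U$. The equation $JQJM=\mathbf0$ therefore gives $JMJ=U^\top SU$ for some $S\in\mathbb S^3$. Since $M\in\mathcal M(H)$, we have $a_i^\top Sa_{i+1}=0$ for every $i$. Write

$$S=\begin{pmatrix}\sigma&\mu_1&\mu_2\\\mu_1&\tau+\nu_1&\nu_2\\\mu_2&\nu_2&\tau-\nu_1\end{pmatrix},\qquad\psi_i=\big(i-\tfrac12\big)\phi.$$

Then

$$a_i^\top Sa_{i+1}=(\sigma-\tau)\cos\alpha+2\sqrt{\cos\alpha}\,\sin\tfrac\alpha2\,(\mu_1\cos\psi_i+\mu_2\sin\psi_i)+\nu_1\cos2\psi_i+\nu_2\sin2\psi_i.$$

A trigonometric polynomial of degree at most two with $\ell\ge5$ distinct zeros modulo $2\pi$ vanishes identically. Hence $S=\sigma I$ and $M=\sigma JPJ$. $\square$

***Proof of Proposition 4.1(ii).*** First, $b(\theta^*)\ne\mathbf0$. For a hole this follows from (5). For an antihole it holds because $\ell$ nonzero vectors in $\mathbb R^3$ cannot be pairwise orthogonal.

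Let a dot denote the derivative in a direction $\dot\theta$ with $\sum_i\dot\theta_i=0$. It remains to show that $\dot b=\mu b$, for a scalar $\mu$, implies $\dot\theta=\mathbf0$. For this it suffices to show that all $\dot\theta_i$ are equal. Put $\rho_i=\dot r_i/r_i$. Differentiating (4) gives

$$\rho_i+\rho_{i+1}=-\dot\theta_i\tan\alpha.\tag{9}$$

*Case 1: $H=C_\ell$.* We have $\dot s_i/s_i=\rho_i(1-\cos\alpha)/(1+\cos\alpha)$. Let $\zeta$ be the derivative of $\ln\Psi(r)$. By (5) and (9),

$$\mu+\zeta=\Big(\frac{1-\cos\alpha}{1+\cos\alpha}\tan\alpha-\cot\alpha\Big)\dot\theta_i=\frac{1-2\cos\alpha}{\sin\alpha\cos\alpha}\,\dot\theta_i,\qquad i=1,\dots,\ell.$$

The coefficient is nonzero because $\alpha<\pi/3$. Hence all $\dot\theta_i$ are equal.

*Case 2: $H=\overline{C_\ell}$ with $\ell\ge7$.* Let $Z$ be the Gram matrix of $v_1,\dots,v_\ell$. Each off-diagonal entry of $Z$ is either identically zero or an entry of $b$, so $D:=\dot Z-\mu Z$ is diagonal. If $\sum_kz_kv_k=\sum_kz'_kv_k=\mathbf0$, then the product rule gives $z^\top\dot Zz'=0$, and so $z^\top Dz'=0$.

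Fix $i$, and choose two disjoint triples of vertices avoiding $i$. Each triple indexes a basis of $\mathbb R^3$. Expressing $v_i$ in these two bases gives such vectors $z$ and $z'$, with $z_i=z'_i=1$ and with supports meeting only in $i$. Therefore $D_{ii}=z^\top Dz'=0$.

Since $Z_{ii}=r_i^2/(1+r_i^2)$, this means that $2\rho_i/(1+\cos\alpha)=\mu$. All $\rho_i$ are thus equal, and by (9) so are all $\dot\theta_i$. $\square$
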